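# Connections as channels: causal inference with edge interventions when the exclusion neighborhoods are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the treatment is a network, it also determines who can influence whom. Existing inference for edge interventions in a single network sets this aside by fixing, for each unit, a known neighborhood outside which edges have no effect. We assume instead that influence passes through sets of units that are connected in the realized network. These sets are unknown and may change with the treatment. For sparse networks with independent edges, we construct weights that require no knowledge of the sets and characterize the attainable rates. In the worst case, a root-$n$ rate is possible if and only if the sets have bounded size. A polynomial rate is possible if and only if their sizes have geometric tails. In the first case our estimator is unbiased and asymptotically Normal. The second case includes equilibrium spillovers of unlimited range and requires negative weights. With no restriction on sizes, we find the minimax error of every Bernoulli network up to a factor $\log n$.

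**Keywords:** design-based framework; endogenous interference; minimax rate; percolation; stochastic intervention

## 1 Introduction

Many policies act on the links between units rather than on the units themselves. Chen, Hu and Jiang (2026) give such policies a design-based foundation. They define the average outcome under a strategy that multiplies the odds of each edge, and they prove asymptotic Normality of an inverse probability weighting (IPW) estimator. Their analysis requires an *exclusion neighborhood* for each unit. This is a small set, known to the analyst and fixed before the network forms, that contains every edge relevant to the unit's outcome.

That requirement conflicts with the reason connections matter. A new rail link gives a city access to the links of the city at the other end. Which edges are relevant therefore depends on the treatment, and also on preferences that the analyst does not observe. If any two units may link, then every potential edge can affect every outcome. The only valid exclusion neighborhood is then the whole population, and the IPW weight has exponentially large variance. Some restriction on interference is unavoidable (Basse and Airoldi, 2018), and the question is which restrictions suffice.

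We answer this question for interference that travels along the connections. Each outcome is a sum of contributions from unknown sets of units, and a set contributes only when it is connected in the realized network. We obtain four results.

1. If the sets have at most $l$ units, a single system of weights is unbiased for all possible sets. Its mean squared error is at most $C^l/n$, and it yields asymptotically valid confidence intervals.
2. If the sizes have geometric tails, a damped version converges at a polynomial rate. This holds even when the network has a giant component and its neighborhoods grow exponentially.
3. Both conditions are necessary for the corresponding rates. Geometric decay in *distance* allows only a logarithmic rate, and so does any method with nonnegative weights.
4. With no condition on sizes, an explicit formula gives the minimax error of every Bernoulli network up to a factor $\log n$. For Erdős–Rényi networks, estimation breaks down at the percolation threshold of the counterfactual network.

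The closest work on network-changing policies is Auerbach and Tabord-Meehan (2021), who let outcomes depend on the network around each unit. Their analysis uses many independent networks and leaves aside both a single large network and stochastic network policies. Kuriksha and Hung (2026) treat the edges of a fixed graph and allow only incident edges to matter. Gao (2024) studies unit-level treatments that alter the network. For unit-level treatments on a fixed graph or space, Leung (2022), Faridani and Niehaus (2022) and Menzel (2025) allow interference of unlimited range, and Kandiros, Harshaw and Sävje (2026) develop a minimax theory under known neighborhoods.

Our weights build on the orthogonal expansions of Cortez-Rodriguez, Eichhorn and Yu (2023), Harshaw, Sävje and Wang (2022) and Loomba and Eckles (2026). In our setting, a prespecified collection of Fourier terms may have to contain every potential edge for every unit. The new step is to let the realized network select the terms in a way that creates no selection bias. Our damping uses an analytic continuation map from Barvinok's (2016) method for partition functions, which Patel and Regts (2017) combine with sums over connected subgraphs.

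Section 2 presents the framework. Section 3 develops the estimators and their asymptotic properties. Section 4 gives the minimax results, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 A causal framework for edge interventions with unknown neighborhoods

### 2.1 Setup

There are $n\ge2$ units, and a *dyad* $e$ is an unordered pair of units. The treatment is the network $A=(A_e)$, which we identify with its set of edges. Unit $i$ has fixed potential outcomes $Y_i(a)$. We observe $A$ and $Y_i=Y_i(A)$ for all $i$. Probabilities are conditional on covariates and potential outcomes, so the following assumption includes unconfoundedness.

We also allow a known background graph $\Gamma$, such as geographic adjacency, through which influence may pass regardless of the treatment. It may be empty.

**Assumption 1** (Sparse Bernoulli network). The $A_e$ are independent with known probabilities $p_e\in[0,1)$. Every unit has expected degree at most $\Delta$ in $A$ and degree at most $\Delta$ in $\Gamma$.

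This is a sparse version of the constrained Bernoulli model used in the main analyses of Chen, Hu and Jiang (2026). A dyad is *feasible* if $p_e>0$. Networks $a$ and sets of dyads $S$ always consist of feasible dyads. A unit may have as many as $n-1$ feasible partners. For a set $U$ of units, let $\mathcal D(U)$ be the set of feasible dyads with at least one endpoint in $U$.

### 2.2 Causal estimands and connected interference

The strategy $\delta$ multiplies the odds of each edge by $e^\lambda$, which gives the probabilities

$$q_e=\frac{e^\lambda p_e}{1-p_e+e^\lambda p_e}.$$

For $s\in[0,1]$, let $\mathbb P_s$ make the edges independent with probabilities $p_e+s(q_e-p_e)$. This corresponds to applying the strategy to a random fraction $s$ of the dyads. We write $\mathbb P=\mathbb P_0$. The estimand is

$$\theta^\delta=\frac1n\sum_{i=1}^n\mathbb E_1\{Y_i(A)\}.$$

It equals the estimand of Chen, Hu and Jiang (2026) whenever their local interference assumption holds. We replace that assumption with the following one, in which $\tau=(\tau_k)_{k\ge1}$ is a nonincreasing sequence in $[0,1]$.

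**Assumption 2** (Connected interference). Each potential outcome has a decomposition $Y_i(a)=\sum_{U\ni i}Y_{iU}(a)$ such that:

(a) $Y_{iU}$ depends only on the dyads in $\mathcal D(U)$, and it vanishes unless $U$ induces a connected subgraph of $a\cup\Gamma$;

(b) $\sum_U|Y_{iU}(a)|\le1$ for all $a$;

(c) $n^{-1}\sum_i\sum_{|U|>k}\mathbb E_s|Y_{iU}(A)|\le\tau_k$ for all $k\ge1$ and $s\in[0,1]$.

The analyst does not know the decomposition. The bound in (b) fixes the scale, and $\tau_k$ limits the influence carried by sets of more than $k$ units. No exposure mapping or homogeneity across units is imposed.

**Example 1** (Bounded neighborhoods). Suppose that outcomes lie in $[-1,1]$ and that there are known exclusion neighborhoods of size at most $l$, with each unit lying in boundedly many. Joining each unit to its neighborhood in $\Gamma$ gives $\tau_l=0$. The neighborhoods can also be unknown and depend on the treatment. For instance, let each firm buy from its favorite linked firm according to a private ranking. If its outcome depends on the links of the first $l$ firms in its supply chain, starting with itself, then again $\tau_l=0$.

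**Example 2** (Equilibrium spillovers). Let $Y_i=\alpha_i+\sum_j\beta_{ij}Y_j$, where $\alpha_i$ and $\beta_{ij}$ are arbitrary unknown functions of the links of $i$. Suppose that $\beta_{ij}=0$ unless $a_{ij}=1$, that $\sum_j|\beta_{ij}|\le\rho<1$, and that $|\alpha_i|\le1-\rho$. Expand the solution as a sum over walks from $i$, and group the walks by the set of units they visit. This gives Assumption 2 with $\tau_k=\rho^k$.

**Example 3** (Access to hubs). Let $p_e=\mu_0/n$, and let an unknown set containing a fixed fraction of the units be hubs. Let $Y_i\in[-1,1]$ be any function of the path distance from $i$ to the nearest hub. Take $U$ to be the set visited by a breadth-first search that stops on seeing a hub. Each visited unit has a link to a hub with conditional probability bounded away from zero. Hence we can take $\tau_k=\rho^k$ for some $\rho<1$, whatever the value of $\mu_0$.

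## 3 Identification and estimation

### 3.1 Identification

For a feasible dyad $e$ and a set $S$ of dyads, define

$$Z_e=\frac{(q_e-p_e)(A_e-p_e)}{p_e(1-p_e)},\qquad Z_S=\prod_{e\in S}Z_e .$$

Then $1+sZ_e$ is the likelihood ratio of $A_e$ under $\mathbb P_s$ relative to $\mathbb P$. The IPW weight for a known neighborhood is the product of $1+Z_e$ over its dyads, which equals the sum of $Z_S$ over all sets $S$ of those dyads. With unknown neighborhoods, we must decide which $S$ to keep.

Set $\phi_{il}(S)=1$ if some set $U\ni i$ satisfies

$$|U|\le l,\qquad S\subset\mathcal D(U),\qquad U\text{ is connected in }A\cup S\cup\Gamma,$$

and set $\phi_{il}(S)=0$ otherwise. We call such a $U$ a *witness*. Connectivity is checked after adding the dyads of $S$ to the network. As a result, the decision to keep $Z_S$ does not depend on the treatments of the dyads in $S$.

**Theorem 1.** Under Assumptions 1 and 2 with $\tau_l=0$,

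$$\theta^\delta=\mathbb E\Big\{\frac1n\sum_{i=1}^nY_i\sum_S\phi_{il}(S)Z_S\Big\}.$$

Thus a bound on the size of the neighborhoods is enough for identification.

### 3.2 Estimation with connected weights

We consider estimators of the form

$$\hat\theta=\frac1n\sum_{i=1}^nW_iY_i,\qquad W_i=\sum_Sm_{|S|}\,\phi_{il}(S)Z_S,\qquad m_r\in[0,1]. \tag{1}$$

Theorem 1 suggests $m_r\equiv1$, and we denote this estimator by $\hat\theta_1$.

If sets larger than $l$ contribute, the signed weights can amplify their contribution exponentially. To control this, fix $b\in(0,1]$ and an integer $j\ge0$. Let $J_1,J_2,\ldots$ be independent positive integer variables with probability generating function

$$\varphi(z)=-b\log\{1-(1-e^{-1/b})z\}.$$

We denote by $\hat\theta_2$ the estimator (1) with the deterministic multipliers $m_r=\Pr(J_1+\cdots+J_r\le j)$.

Neither estimator uses an outcome model. If each unit has boundedly many feasible partners, then $W_i$ has $e^{O(l)}$ nonzero terms. In that case both estimators can be computed in polynomial time for $l=O(\log n)$.

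### 3.3 Asymptotic properties

For variance estimation, define

$$X_e=\sum_iY_i\sum_S\phi_{i,2l}(S\cup\{e\})\,\phi_{il}(S)Z_S,\qquad \hat V=\frac2{n^2}\sum_e|A_e-p_e|X_e^2 .$$

The statistic $X_e$ collects all terms of $n\hat\theta_1$ that dyad $e$ could affect.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold with $\tau_l=0$.

(a) For all $n$ and $l$, we have $\mathbb E(\hat\theta_1-\theta^\delta)^2\le C^l/n$, where $C$ depends only on $(\Delta,\lambda)$.

(b) If $(l,\Delta,\lambda)$ is fixed and $\liminf n\operatorname{var}(\hat\theta_1)>0$, then

$$\frac{\hat\theta_1-\theta^\delta}{\sqrt{\operatorname{var}(\hat\theta_1)}}\xrightarrow{d}N(0,1).$$

Moreover, $\operatorname{var}(\hat\theta_1)\le\mathbb E\hat V=O(1/n)$, and $\hat V/\mathbb E\hat V\to1$ in probability.

Normal intervals based on $\hat V$ are therefore asymptotically conservative and have root-$n$ width. This holds even when every outcome depends on every dyad, so that no sparse dependency graph is available.

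The next theorem allows interference of unlimited range.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold with $\tau_k\le B\rho^k$ for some $B\ge1$ and $\rho\in(0,1)$. There are positive constants $b,\alpha,c_0,\gamma$, depending only on $(\Delta,\lambda,\rho)$, such that the choices $l=\lceil c_0\log n\rceil$ and $j=\lfloor\alpha l\rfloor$ give

$$\{\mathbb E(\hat\theta_2-\theta^\delta)^2\}^{1/2}=O(n^{-\gamma}).$$

For sufficiently small $\rho$, the estimator $\hat\theta_1$ with $l=\lceil2\log n/\log(1/\rho)\rceil$ attains the exponent $\gamma=1/2-C/\log(1/\rho)$, where $C$ depends only on $(\Delta,\lambda)$. Both bounds are uniform over the networks and outcomes allowed by the assumptions.

The first statement requires no relation between $\rho$ and $\Delta$. Spillovers may decay much more slowly than neighborhoods grow.

## 4 Minimax results

Let $R_n(\tau)$ be the smallest worst-case root mean squared error of any estimator, where the worst case is over outcomes satisfying Assumption 2.

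### 4.1 Necessity of the size conditions

We use the following *regular design*. The feasible dyads form a $d$-regular graph, with $d\ge3$ fixed, whose girth is at least a positive constant times $\log n$. Such graphs exist for all large even $n$ (Erdős and Sachs, 1963), and limits are taken along these $n$. Each feasible dyad has the same fixed probability $p\in(0,1)$, and $\Gamma$ is empty. We take $\lambda\neq0$ and $\mu=(d-1)q>1$.

**Theorem 4.** In the regular design, the following statements hold for all large $n$.

(a) There are constants $c>0$ and $l_0$, depending only on $(d,p,\lambda)$, such that for every $\tau$ and all $l_0\le l\le\log^2n$,

$$R_n(\tau)\ge c\min\{\tau_{l-1},\,e^{cl}n^{-1/2}\}-n^{-1/2}.$$

(b) Fix $\rho\in(0,1)$. Replace Assumption 2 by the condition that $|Y_i|\le1$ and that $|Y_i(a)-Y_i(a')|\le\rho^r$ whenever $a$ and $a'$ have the same ball of radius $r$ around $i$. Then the minimax error is at least a positive constant times $(\log n)^{-\log(1/\rho)/\log\mu}$.

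(c) Under Assumption 2 with $\tau_k=\rho^k$, every estimator $n^{-1}\sum_iw_i(A)Y_i$ with $w_i\ge0$ has worst-case error at least $(\log n)^{-C}$, where $C$ depends only on $(d,p,\lambda,\rho)$.

Combining part (a) with Section 3 gives our main characterization.

**Corollary 1.** Fix $\tau$. In the regular design:

(a) $R_n(\tau)=O(n^{-1/2})$ if and only if $\tau_l=0$ for some $l$.

(b) $R_n(\tau)=O(n^{-\gamma})$ for some $\gamma>0$ if and only if $\tau_k=O(\rho^k)$ for some $\rho<1$.

Both sufficiency statements hold for every network satisfying Assumption 1.

Theorem 4(a) also shows that the exponential dependence on $l$ in Theorem 2 is unavoidable. For $\tau_k=\rho^k$, balancing its two terms bounds the attainable exponent by $\frac12\log(1/\rho)/\{\log(1/\rho)+c\}$. Hence the loss of order $1/\log(1/\rho)$ in Theorem 3 is sharp for small $\rho$.

Part (b) concerns the analogue for edge interventions of approximate neighborhood interference (Leung, 2022). It shows that decay in distance cannot replace decay in size. Part (c) covers the Horvitz–Thompson and Hájek estimators, with any trimming rule and any neighborhoods chosen from the network.

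### 4.2 Interference with no restriction on size

Now let $\Gamma$ be empty and $\tau\equiv1$. Assumption 2 then says exactly that $Y_i\in[-1,1]$ is a function of the connected component of $i$, including its edges. We write $R_n$ for the minimax error in this case.

For a connected graph $H$ on $|H|$ of the units, let $\pi_H$ and $\pi_H^\delta$ be the probabilities that $H$ is a component under $\mathbb P$ and $\mathbb P_1$. We consider only graphs with $\pi_H>0$. Put $\nu_H=|H|\pi^\delta_H/n$ and

$$\omega_n=\min_{0\le x_H\le\nu_H}\Big[\sum_H(\nu_H-x_H)+\Big\{\sum_Hx_H^2\,\frac{1-\pi_H}{\pi_H}\Big\}^{1/2}\Big]. \tag{2}$$

Using a minimizer, define $\hat\theta_3=\sum_Hx_H\bar Y_H/\pi_H$. The sum is over the observed components, and $\bar Y_H$ is the mean outcome in $H$.

**Theorem 5.** There are absolute constants $c,C>0$ such that, for every $n\ge2$, every $\lambda$ and every Bernoulli network, sparse or not,

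$$c\,\omega_n\le R_n\le C\,\omega_n\log n .$$

The estimator $\hat\theta_3$ attains the upper bound.

Formula (2) treats the components as if they were sampled independently. The main step of the proof shows that their dependence inflates the variance bound by a factor of at most order $\log^2n$, even at a phase transition.

**Corollary 2.** Let $p_e=\mu_0/n$ with $\mu_0>0$, let $\mu_1=e^\lambda\mu_0$, and let $I(x)=x-1-\log x$. If $\mu_1>1$, then $\liminf R_n>0$. If $\mu_1<1$, then $R_n=n^{-\gamma+o(1)}$, where

$$\gamma=\frac{I(\mu_1)}{\max\{I(\mu_0),\,2I(\mu_1)\}}.$$

Below the percolation threshold of the counterfactual network, no size restriction is needed for a polynomial rate. Above it, some further restriction is needed even for consistency.

## 5 Concluding remarks

The effect of changing a network can be estimated from one realization without knowing whose connections matter to whom. The attainable rate is governed by the sizes of the connected sets through which influence passes.

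Several questions remain open. We have not determined the optimal exponent under geometric tails, and the exponent from our proof is very small when $\rho$ is near one. The tuning in Theorem 3 needs an upper bound on $\rho$. The variance estimator may be conservative by a large constant, and we do not know whether the factor $\log n$ in Theorem 5 can be removed. Finally, our results assume independent edges with known probabilities, whereas Chen, Hu and Jiang (2026) also allow locally dependent edges.

# Supplementary Material

## S1 Proofs

Write $a^{e+}$ and $a^{e-}$ for the network $a$ with dyad $e$ set to one and to zero, and let $\partial_eF(a)=F(a^{e+})-F(a^{e-})$. We repeatedly use the Efron–Stein inequality

$$\operatorname{var}F\le\sum_ep_e(1-p_e)\,\mathbb E(\partial_eF)^2 .$$

With $\kappa=e^{|\lambda|}$, we have $|Z_e|\le\kappa|A_e-p_e|$ and $1+sZ_e\ge1/\kappa$ for $s\in[0,1]$. Constants $C$ may change from line to line.

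### S1.1 Proof of Theorem 1

Fix $U\ni i$. If $S\not\subset\mathcal D(U)$, choose $e\in S\setminus\mathcal D(U)$. None of $Y_{iU}$, $\phi_{il}(S)$ and $Z_{S\setminus\{e\}}$ depends on $A_e$, and $\mathbb EZ_e=0$. Hence, for any multipliers,

$$\mathbb E(W_iY_{iU})=\mathbb E\Big\{Y_{iU}\sum_{S\subset\mathcal D(U)}m_{|S|}\phi_{il}(S)Z_S\Big\}. \tag{S1}$$

If $|U|\le l$ and $Y_{iU}(A)\ne0$, then $U$ is a witness for every $S\subset\mathcal D(U)$. For $m_r\equiv1$, the right side of (S1) is therefore

$$\mathbb E\Big\{Y_{iU}\prod_{e\in\mathcal D(U)}(1+Z_e)\Big\}=\mathbb E_1Y_{iU}.$$

All terms with $|U|>l$ vanish because $\tau_l=0$. Summing over $U$ and $i$ proves the theorem. $\square$

### S1.2 Proof of Theorem 2

We first give a tree bound of the kind used in cluster expansions. For every dyad, put $w_e(a)=a_e+p_e+\mathbf 1(e\in\Gamma)\le3$, and let $K=1+\kappa$. For a tree $t$ with vertex set $U$, write $\mathcal D(t)=\mathcal D(U)$ and

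$$\mathrm{wt}(t;a)=\prod_{e\in t}Kw_e(a)\prod_{e\in\mathcal D(t)}\{1+Kw_e(a)\}.$$

Let $M_{v,k}(a)$ be the sum of $\mathrm{wt}(t;a)$ over trees that contain unit $v$ and have at most $k$ vertices. It is increasing in $a$. Call $(U,S)$ *admissible in $a$* if $S\subset\mathcal D(U)$ and $U$ is connected in $a\cup S\cup\Gamma$.

**Lemma S1.** (a) For each $U$,

$$\sum_{S:\,(U,S)\text{ admissible in }a}\ \prod_{e\in S}\kappa w_e(a)\le\sum_{t\text{ spanning }U}\mathrm{wt}(t;a).$$

(b) Let $A'$ be $A$ with at most two specified dyads set to one. For every positive integer $r$, we have $\|M_{v,k}(A')\|_r\le C_r^k$, where $C_r$ depends only on $(r,\Delta,\lambda)$.

*Proof.* (a) An admissible pair has a spanning tree $t\subset a\cup S\cup\Gamma$. Fix $t$ and sum over all such $S$, dyad by dyad. An edge of $t$ outside $a\cup\Gamma$ must lie in $S$ and contributes at most $\kappa w_e$. An edge of $t$ in $a\cup\Gamma$ has $w_e\ge1$ and contributes at most $1+\kappa w_e\le Kw_e$. Every other dyad in $\mathcal D(t)$ contributes $1+\kappa w_e$.

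(b) Put $\bar w_e=\mathbb Ew_e(A')$. Then $\sum_{e\ni u}\bar w_e\le D=3\Delta+2$ for each unit $u$. Expand $M_{v,k}^r$ as a sum over $r$-tuples of trees. The union $g$ of a tuple is a connected graph containing $v$, with at most $rk$ vertices and $h\le rk$ edges. By independence and $w_e\le3$, the expected product of the tree weights is at most

$$\prod_{e\in g}C_r\bar w_e\prod_{e\in\mathcal D(g)\setminus g}(1+C_r\bar w_e)\le (C_r')^k\prod_{e\in g}\bar w_e .$$

At most $2^{rh}$ tuples have union $g$.

Each such $g$ is the image of a rooted plane tree with $h$ edges under a map that is bijective on edges. To see this, take a spanning tree and attach each remaining edge as a leaf. There are at most $4^h$ such plane trees, and summing over the images of their vertices gives at most $D^h$. Thus $\sum_g\prod_{e\in g}\bar w_e\le(4D)^h$ for each $h$. Summing over $h\le rk$ proves (b). $\square$

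In particular, $|W_i|\le M_{i,l}(A)$ and $\|W_i\|_4\le C^l$. Now let $Y_i^k=\sum_{|U|\le k}Y_{iU}$, and define

$$T_{iS}=m_{|S|}\phi_{il}(S)Z_SY_i^k,\qquad F=\sum_{i,S}T_{iS},\qquad X_e=\sum_{i,S}\phi_{i,l+k}(S\cup\{e\})T_{iS}.$$

**Lemma S2.** We have $\partial_eF=\partial_eX_e$ and

$$|X_e(a)|\le(l+k)\sum_{v\in e}M_{v,l+k}(a^{e+}).$$

Consequently, $\operatorname{var}F\le nC^{l+k}$, where $C$ depends only on $(\Delta,\lambda)$.

*Proof.* Suppose that $\partial_eT_{iS}(a)\ne0$. Since $\phi_{il}(S)$ is increasing in the network, it has a witness $U$ at $a^{e+}$. If $e\in S$, or if $\phi_{il}(S)$ changes with $a_e$, then $e\in\mathcal D(U)$. Otherwise some $Y_{iU'}$ with $|U'|\le k$ changes with $a_e$. Then $e\in\mathcal D(U')$, and $U'$ is connected in $a^{e+}\cup\Gamma$. Using $U$ or $U\cup U'$ as a witness gives

$$\partial_eT_{iS}\ne0\quad\Longrightarrow\quad\phi_{i,l+k}(S\cup\{e\})=1. \tag{S2}$$

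The last indicator does not depend on $a_e$, so $\partial_eF=\partial_eX_e$.

A witness $U$ for $S\cup\{e\}$ contains an endpoint of $e$ and makes $(U,S)$ admissible in $a^{e+}$. It can serve at most $l+k$ units $i$. Also, $|T_{iS}(a)|\le\prod_{f\in S}\kappa w_f(a^{e+})$. Lemma S1(a) now gives the bound on $X_e$. The variance bound follows from Efron–Stein, Lemma S1(b) and $\sum_ep_e\le n\Delta/2$. $\square$

Take $k=l$ and $m_r\equiv1$. Then $F=n\hat\theta_1$, and $X_e$ is the statistic of Section 3.3. Theorem 1 and Lemma S2 prove part (a).

For part (b), constants may depend on $l$. Let $M^*\ge1$ be the maximum of $M_{v,4l}(A')$ over all $v$ and all $A'$ allowed in Lemma S1(b). It is a maximum of $O(n^5)$ variables with uniformly bounded moments of each order. Hence $\|M^*\|_r=O(n^\epsilon)$ for all $r$ and all $\epsilon>0$.

*Second differences.* Let $f\ne e$, and suppose that the $(i,S)$ term of $X_e$ changes with $a_f$. Then $\phi_{i,2l}(S\cup\{e\})$ has a witness at $a^{f+}$. If this indicator changes with $a_f$, the witness contains both endpoints of $f$. Otherwise $T_{iS}$ changes, and (S2) supplies a witness for $S\cup\{f\}$. Taking the union, we obtain a set $U\ni i$ with $|U|\le4l$ and $e,f\in\mathcal D(U)$, such that $(U,S)$ is admissible in $a^{e+,f+}$. By Lemma S1(a), for either value of $a_e$,

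$$|\partial_fX_e|\le D_{ef}:=8l\sum_{t:\ e,f\in\mathcal D(t)}\mathrm{wt}(t;a^{e+,f+}),$$

where the trees have at most $4l$ vertices.

For $e\in\mathcal D(t)$, the definition of the tree weight gives

$$(a_e+p_e)\,\mathrm{wt}(t;a^{e+,f+})\le C\{\mathbf 1(e\in t)+w_e(a)\}\,\mathrm{wt}(t;a^{f+}).$$

Moreover, $\sum_{e\in\mathcal D(t)}w_e(A)\le4l\max_uM_{u,1}(A)\le4lM^*$. Therefore

$$\sum_{e\ne f}(A_e+p_e)D_{ef}\le C(M^*)^2. \tag{S3}$$

*Asymptotic Normality.* Order the dyads, and let $\mathcal F_e$ be generated by those preceding $e$. With $c_e=\mathbb E(\partial_eF\mid\mathcal F_e)$, we have the martingale representation

$$F-\mathbb EF=\sum_ec_e(A_e-p_e).$$

Its conditional variance $V=\sum_ep_e(1-p_e)c_e^2$ has mean $\operatorname{var}F$. Lemma S2 and the second difference bound give

$$|\partial_fV|\le C\max_e\mathbb E(M^*\mid\mathcal F_e)\sum_{e>f}\mathbb E(p_eD_{ef}\mid\mathcal F_e).$$

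Bound the maximum in $L^4$ by Doob's inequality. Bound the sum by (S3) and the dual form of Doob's inequality, which states that $\|\sum_e\mathbb E(\xi_e\mid\mathcal F_e)\|_4\le4\|\sum_e\xi_e\|_4$ for nonnegative $\xi_e$. This gives $\|\partial_fV\|_2=O(n^\epsilon)$ uniformly in $f$, for every $\epsilon>0$. Efron–Stein then gives $\operatorname{var}V=o(n^2)$, so $V/\operatorname{var}F\to1$ in probability.

The fourth moments of the increments sum to at most $\sum_ep_e\mathbb E(\partial_eF)^4=O(n)$, which is $o\{(\operatorname{var}F)^2\}$. These are the conditional variance and Lyapunov conditions of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Asymptotic Normality follows.

*Variance estimation.* We have

$$\mathbb E(2|A_e-p_e|X_e^2)=2p_e(1-p_e)\,\mathbb E\{X_e(A^{e+})^2+X_e(A^{e-})^2\}\ge p_e(1-p_e)\,\mathbb E(\partial_eF)^2 .$$

Thus $\mathbb E\hat V\ge\operatorname{var}(\hat\theta_1)$ by Efron–Stein, and $\mathbb E\hat V=O(1/n)$ by Lemmas S1 and S2. Lemma S2 and (S3) also give $|\partial_f(n^2\hat V)|\le C(M^*)^3$. Hence $\operatorname{var}(n^2\hat V)=o(n^2)$, which proves $\hat V/\mathbb E\hat V\to1$ in probability. $\square$

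### S1.3 Proof of Theorem 3

Set $\tau_0=1$.

**Lemma S3.** Let $s\in[0,1]$ and $\eta\ge0$. Suppose that the functions $h_e(A_e)\ge0$ satisfy $0<\mathbb E_sh_e^2\le e^{\eta p_e}$. Then

$$\frac1n\sum_i\sum_{|U|=k}\mathbb E_s\Big\{|Y_{iU}|\prod_{e\in\mathcal D(U)}h_e\Big\}\le\tau_{k-1}^{1/2}e^{\eta\Delta k/2}.$$

*Proof.* Let $\mathbb P'$ be the product law with density $\prod_e(h_e^2/\mathbb E_sh_e^2)$ relative to $\mathbb P_s$. Since $Y_{iU}$ depends only on $\mathcal D(U)$,

$$\mathbb E_s\Big\{|Y_{iU}|\prod_{e\in\mathcal D(U)}h_e^2\Big\}\le e^{\eta\Delta k}\,\mathbb E'|Y_{iU}|.$$

By Assumption 2(b), the sum over $U$ is at most $e^{\eta\Delta k}$. Now apply the Cauchy–Schwarz inequality and Assumption 2(c). $\square$

Define the polynomial

$$g(z)=\frac1n\sum_{i,U}\mathbb E\Big\{Y_{iU}\prod_{e\in\mathcal D(U)}(1+zZ_e)\Big\}=\sum_rg_rz^r,$$

so that $g(1)=\theta^\delta$.

*Damping error.* Write $z=s+u$ with $s\in[0,1]$ and $u\in\mathbb C$. Then

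$$1+zZ_e=(1+sZ_e)(1+uZ_e'),\qquad Z_e'=\frac{Z_e}{1+sZ_e}.$$

Since $\mathbb E_sZ_e'=0$, we have $1\le\mathbb E_s|1+uZ_e'|^2\le1+|u|^2\kappa^3p_e$. Lemma S3 gives

$$|g(z)|\le\sum_{k\ge1}\tau_{k-1}^{1/2}\exp(|u|^2\kappa^3\Delta k/2).$$

Choose $b\in(0,1]$ with $\exp(2b^2\kappa^3\Delta)\le\rho^{-1/4}$. Then $g$ is bounded, uniformly in $n$, within distance $2b$ of $[0,1]$.

Let $R_0=(1-e^{-1-1/b})/(1-e^{-1/b})>1$. For $|z|\le R_0$,

$$-b\log2\le\operatorname{Re}\varphi(z)\le1+b,\qquad|\operatorname{Im}\varphi(z)|\le\pi b/2 .$$

Thus $\varphi(z)$ is within $2b$ of $[0,1]$, and $g\circ\varphi$ is analytic and uniformly bounded on this disc. Its Taylor coefficients of order at most $j$ sum to $\sum_rm_rg_r$. Because $\varphi(1)=1$, Cauchy's estimate gives

$$\Big|\theta^\delta-\sum_rm_rg_r\Big|=O(R_0^{-j}). \tag{S4}$$

*Truncation error.* By (S1), only sets with $|U|>l$ contribute to the difference between $\mathbb E\hat\theta_2$ and $\sum_rm_rg_r$. For $x\in(0,1]$, we have $m_r\le\mathbf 1(r\le j)\le x^{r-j}$ and $\mathbb E(1+x|Z_e|)^2\le1+5x\kappa^2p_e$. Lemma S3 gives

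$$\Big|\mathbb E\hat\theta_2-\sum_rm_rg_r\Big|\le x^{-j}\sum_{k>l}\tau_{k-1}^{1/2}\exp(5x\kappa^2\Delta k/2). \tag{S5}$$

Choose $x$ with $\exp(5x\kappa^2\Delta/2)\le\rho^{-1/4}$, and then $\alpha>0$ with $x^{-\alpha}\le\rho^{-1/8}$. By (S4) and (S5), the bias is $O(R_0^{-\alpha l}+\rho^{l/8})$.

*Variance.* Since $|Y_i-Y_i^k|\le1$ and $\|W_i\|_4\le C^l$, the inequalities of Jensen and Hölder give

$$\Big\|\frac1n\sum_iW_i(Y_i-Y_i^k)\Big\|_2\le C^l\tau_k^{1/4}.$$

Together with Lemma S2, this shows that every estimator of the form (1) satisfies

$$\{\operatorname{var}(\hat\theta)\}^{1/2}\le C^{l+k}n^{-1/2}+C^l\tau_k^{1/4}. \tag{S6}$$

Take $k=Ll$, where the integer $L$ satisfies $C\rho^{L/4}\le1/2$. Then choose $c_0$ so that $C^{(L+1)l}=O(n^{1/4})$. The bias and the standard deviation are now both $O(n^{-\gamma})$ for some $\gamma>0$.

*Small $\rho$.* The estimator $\hat\theta_1$ has no damping error, and its bias is bounded by the right side of (S5) with $x=1$. For small $\rho$ this is $O(C^l\rho^{l/2})$. The stated choice of $l$ gives $\rho^{l/4}\le n^{-1/2}$. Taking $k=l$ in (S6), the root mean squared error is $O(C^{2l}n^{-1/2})$, which has the claimed exponent. $\square$

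### S1.4 Proofs of Theorem 4 and Corollary 1

**Lemma S4.** Let $E_1,\ldots,E_n$ be sets of networks, and let $\epsilon\ge0$ satisfy $\epsilon^2\sum_i\mathbb P(E_i)\le1/49$. Suppose that a class of outcomes contains both $Y_i(a)=\xi_i$ and $Y_i(a)=\xi_i+\epsilon\mathbf 1(a\in E_i)$, for every $\xi\in[-1/2,1/2]^n$. Then its minimax error is at least $\eta/3-n^{-1/2}$, where $\eta=\epsilon n^{-1}\sum_i\mathbb P_1(E_i)$.

*Proof.* Draw the $\xi_i$ independently from the density $f(x)=2\cos^2(\pi x)$ on $[-1/2,1/2]$. Since $\int\{(\sqrt f)'\}^2=\pi^2$, a shift by $\epsilon$ has squared Hellinger distance at most $\pi^2\epsilon^2$. Conditioning on $A$, the two laws of $(A,Y)$ have squared Hellinger distance at most $\pi^2/49$. Their total variation distance is therefore at most $1/2$.

For any estimator, its mean squared distances from $0$ under the first law and from $\eta$ under the second sum to at least $\eta^2/4$. The estimands under the two laws are $\bar\xi$ and $\bar\xi+\eta$, and $\|\bar\xi\|_2\le n^{-1/2}$. The triangle inequality completes the proof. $\square$

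*Construction of the events.* Let $U_i$ be the first $l$ units reached by a breadth-first search from $i$, with ties broken by label. It is defined when the component of $i$ has at least $l$ units. The event $\{U_i=U\}$ depends only on $\mathcal D(U)$. Put

$$L_i=\prod_{e\in\mathcal D(U_i)}(1+Z_e),\qquad\sigma=\sqrt{pq}+\sqrt{(1-p)(1-q)}<1,\qquad r=\Big\lceil\frac{\log(2l)}{\log\mu}\Big\rceil .$$

Let $E_i$ be the event that $U_i$ is defined, lies within distance $r$ of $i$, and has $L_i\ge\sigma^{-l}$. A change of measure gives $\mathbb P(E_i)\le\sigma^l$.

The variable $(1+Z_e)^{1/2}/\sigma$ is also a likelihood ratio, and $|\mathcal D(U_i)|\ge l$. Therefore

$$\mathbb P_1(U_i\text{ defined},\,L_i<\sigma^{-l})\le\sigma^{-l/2}\,\mathbb E(L_i^{1/2};\,U_i\text{ defined})\le\sigma^{l/2}.$$

Since $r=O(\log\log n)$, the feasible ball of radius $r+1$ around $i$ is a tree for large $n$. Under $\mathbb P_1$, the number $N_r$ of units at realized distance $r$ from $i$ is thus a generation of a supercritical branching process with bounded offspring. It satisfies $\mathbb E_1N_r\ge\mu^r\ge2l$ and $\mathbb E_1N_r^2\le C(\mathbb E_1N_r)^2$. By the Paley–Zygmund inequality, $\mathbb P_1(N_r\ge l)$ is bounded away from zero. Hence $\mathbb P_1(E_i)\ge c>0$ for $l\ge l_0$.

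*Part (a).* Apply Lemma S4 with $\epsilon=\min\{\tau_{l-1},\sigma^{-l/2}n^{-1/2}\}/7$. Assumption 2 holds with $Y_{i\{i\}}=\xi_i$ and with $Y_{iU}=\epsilon\mathbf 1(E_i,\,U_i=U)$ for $|U|=l$.

*Part (b).* Take $l=\lceil\log n/\log(1/\sigma)\rceil$ and $\epsilon=\rho^{r+1}/7$. The event $E_i$ is determined by the ball of radius $r+1$, so the decay condition holds. Lemma S4 gives a lower bound of order $\rho^r$, which is the claimed order.

*Part (c).* Put $\bar\mu=(d-1)(p+q)/2$. For a radius $r\ge1$ of order $\log\log n$, chosen below, define

$$G_i=\operatorname{sign}(\lambda)(N_{r+1}-\bar\mu N_r),\qquad Y_i=(\rho/d)^{r+1}G_i .$$

The variable $G_i$ is a sum over at most $d^r$ realized paths of length $r$ from $i$. Each summand has absolute value at most $d$ and depends only on dyads touching the $r+1$ units of its path. Hence Assumption 2 holds with $\tau_k=\rho^k$.

We have $\mathbb E_1G_i\ge c\mu^r$. Under $\mathbb P$, conditionally on generation $r$, the summands are independent and identically distributed with a fixed bounded law of negative mean. Thus $\mathbb Ee^{tG_i}\le1$ for some fixed $t>0$. It follows that $\max_iG_i\le t^{-1}\log(4n)$ with probability at least $3/4$. Choose the least $r$ for which $\mathbb E_1G_i\ge3t^{-1}\log(4n)$. Then $r=O(\log\log n)$ and $\theta^\delta\ge(\log n)^{-C}$.

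If $n^{-1}\sum_iw_i(A)>2$ with probability at least $1/4$, the estimator has error at least $1/2$ when all outcomes equal one. Otherwise, for the outcomes just constructed, it is at most $2\theta^\delta/3$ with probability at least $1/2$. Increasing $C$ proves (c). $\square$

*Proof of Corollary 1.* Theorems 2 and 3 give sufficiency. If every $\tau_k$ is positive, Theorem 4(a) gives $\liminf\sqrt nR_n(\tau)\ge ce^{cl}-1$ for every $l\ge l_0$. Hence $\sqrt nR_n(\tau)\to\infty$. For (b), take $l=\lceil\log n/(2c)\rceil$ to obtain $c\tau_{l-1}\le R_n(\tau)+n^{-1/2}$. Every large $l$ arises from some even $n$, so a polynomial rate forces geometric decay. $\square$

### S1.5 Proofs of Theorem 5 and Corollary 2

The next lemma combines two known devices. One is the cluster exploration argument of Aizenman, Kesten and Newman (1987), in the martingale form used by Hutchcroft (2020). The other is random restriction (O'Donnell, 2014).

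**Lemma S5.** Let the edges be independent with arbitrary probabilities, and let $F$ be the sum of $f(H)$ over the components $H$ of $A$, for any real function $f$. Then

$$\operatorname{var}F\le16\log^2n\sum_H\pi_Hf(H)^2 .$$

*Proof.* We first bound the linear part of $F$, allowing probabilities equal to zero or one. Let $G=\sum_eg_e(A_e-p_e)$ have variance one, and let $G_H$ be the part of this sum over dyads touching $H$. The event that $H$ is a component depends only on those dyads. Hence

$$\operatorname{cov}(F,G)=\mathbb E\sum_{H\text{ component}}f(H)G_H. \tag{S7}$$

Put $v_i=\sum_{e\ni i}g_e^2p_e(1-p_e)$ and $v(H)=\sum_{i\in H}v_i$, so that $\sum_iv_i=2$. For $v_i>0$, explore the component $H_i$ of $i$ by revealing, one at a time, the dyads that touch units already reached. The revealed part of $G$ is a martingale $S_t$ with predictable variance $V_t$. It ends at $G_{H_i}$, and its final predictable variance is at most $\min\{1,v(H_i)\}$. Since

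$$\mathbb E\frac{S_t^2}{v_i+V_t}\le\mathbb E\frac{S_{t-1}^2}{v_i+V_{t-1}}+\mathbb E\frac{V_t-V_{t-1}}{v_i+V_t},$$

summing over $t$ and using $v_i\le v(H_i)$ gives $\mathbb E\{G_{H_i}^2/v(H_i)\}\le2\log(1+1/v_i)$. By Jensen's inequality,

$$\mathbb E\sum_{H\text{ component}}G_H^2=\sum_{i:\,v_i>0}v_i\,\mathbb E\frac{G_{H_i}^2}{v(H_i)}\le4\log(1+n/2)\le4\log n .$$

Let $\hat F(S)$ be the coefficients of $F$ in the orthonormal product basis. Applying Cauchy–Schwarz in (S7) and maximizing over $G$ gives

$$\sum_e\hat F(\{e\})^2\le4\log n\sum_H\pi_Hf(H)^2. \tag{S8}$$

Now reveal each dyad independently with probability $s$, and apply (S8) to the conditional law. Averaging over the revealed dyads and their values gives

$$\sum_{S\neq\emptyset}|S|\,s^{|S|-1}(1-s)\,\hat F(S)^2\le4\log n\sum_H\pi_Hf(H)^2 .$$

Divide by $1-s$ and integrate over $[0,1-n^{-2}]$. The right side gains a factor $2\log n$. The left side becomes $\sum_{S\ne\emptyset}(1-n^{-2})^{|S|}\hat F(S)^2$, which is at least $\operatorname{var}(F)/2$ because $|S|\le n^2/2$. $\square$

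*Upper bound.* Let $y_H\in[-1,1]$ be the mean potential outcome in $H$ when $H$ is a component. Then $\theta^\delta=\sum_H\nu_Hy_H$, so the bias of $\hat\theta_3$ is at most $\sum_H(\nu_H-x_H)$.

By Lemma S5, the terms with $\pi_H\le1/2$ have variance at most $32\log^2n\sum_Hx_H^2(1-\pi_H)/\pi_H$. Any two graphs with $\pi_H>1/2$ can be components simultaneously, so they are vertex-disjoint. Each nonconstant basis function therefore appears in at most two of their indicators. These terms have variance at most $2\sum_Hx_H^2(1-\pi_H)/\pi_H$. Together, the three bounds give an error of at most $C\omega_n\log n$.

*Lower bound.* Write the square root in (2) as a maximum of linear functions, and exchange the minimum and the maximum. This gives

$$\omega_n=\max\Big\{\sum_H\nu_Hu_H:\ 0\le u_H\le1,\ \sum_H\frac{\pi_Hu_H^2}{1-\pi_H}\le1\Big\}, \tag{S9}$$

with $u_H=0$ when $\pi_H=1$. Let $u^*$ be a maximizer.

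We use priors that give all units of $H$ the same outcome $y_H\in\{-1,1\}$. Given a uniform sign $\zeta$, the $y_H$ are independent with means $\zeta u_H$. Taking $u=0$ yields $R_n^2\ge\sum_H\nu_H^2(1-\pi_H)$. By Cauchy–Schwarz,

$$\sum_{\pi_H>1/2}\nu_Hu^*_H\le\sqrt2\,R_n .$$

Next take $u_H=u_H^*\mathbf 1(\pi_H\le1/2)/\sqrt{12}$, and put $\eta=\sum_H\nu_Hu_H$. The posterior variance of $\theta^\delta$ is at least $T^2\operatorname{var}(\zeta\mid A,Y)$, where $T$ is the sum of $\nu_Hu_H$ over unobserved $H$. Since $0\le T\le\eta$ and $\mathbb ET\ge\eta/2$, we have $\mathbb P(T\ge\eta/4)\ge1/3$.

The mutual information between $\zeta$ and $(A,Y)$ is at most $\sum_H\pi_Hu_H^2\le1/12$. Pinsker's inequality then gives $\mathbb E\{1-\operatorname{var}(\zeta\mid A,Y)\}\le1/6$. Hence

$$R_n^2\ge(\eta/4)^2(1/3-1/6).$$

The two priors together give $\omega_n\le CR_n$. $\square$

*Proof of Corollary 2.* We use two standard facts about Erdős–Rényi networks with edge probability $\mu/n$ (van der Hofstad, 2017, Chapter 4). If $\mu>1$, there is an $\epsilon\in(0,1)$ such that some component has at least $\epsilon n$ units with probability tending to one. If $\mu<1$, the component of a given unit has more than $k$ units with probability at most $e^{-kI(\mu)}$. Here $nq_e=\mu_1+O(1/n)$.

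Suppose that $\mu_1>1$. For large $n$, the graphs with $|H|\ge\epsilon n$ satisfy $\pi_H\le1/2$, $\sum\pi_H\le1/\epsilon$ and $\sum\nu_H\ge\epsilon/2$. Taking $u_H=(\epsilon/2)^{1/2}$ on these graphs in (S9) shows that $\liminf\omega_n>0$.

Suppose that $\mu_1<1$, and put $k_*=\lceil\log n/\max\{I(\mu_0),2I(\mu_1)\}\rceil$. All trees on $k$ units have the same $\pi_H$ and the same $\nu_H$. By the formulas of Cayley and Stirling, their totals satisfy

$$\sum\pi_H\asymp nk^{-5/2}e^{-kI(\mu_0)},\qquad\sum\nu_H\asymp k^{-3/2}e^{-kI(\mu_1)},$$

uniformly for $k\le k_*$.

In (2), take $x_H=\nu_H$ for trees on at most $k_*$ units and $x_H=0$ otherwise. Under $\mathbb P_1$, the component of a given unit has at most $k_*$ units and contains a cycle with probability $O(k_*^2/n)$. The first term of (2) is therefore $O(n^{-\gamma})$. The square of the second is at most

$$n^{-1+o(1)}\max_{k\le k_*}e^{k\{I(\mu_0)-2I(\mu_1)\}}=n^{-2\gamma+o(1)}.$$

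Thus $\omega_n\le n^{-\gamma+o(1)}$.

For the reverse inequality, use (S9). If $I(\mu_0)\le2I(\mu_1)$, take $u_H$ to be a small multiple of $n^{-1/2}$ on single units. Otherwise, take $u_H$ to be a small constant on trees with $k_*$ units. In both cases $\omega_n\ge n^{-\gamma+o(1)}$. Theorem 5 completes the proof. $\square$
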